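# THE LIMITS OF OPTIMAL SMOOTHING IN KERNEL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In kernel discriminant analysis the bandwidth is usually regarded as crucial and the kernel as a matter of convenience. We show that this view fails for one basic requirement: that the classifier should do nearly as well as the best linear classifier, whatever the populations. We consider two populations with uniformly bounded but otherwise arbitrary densities on the unit cube of $R^d$, with $n$ observations from each and a common bandwidth. For a class of spherically symmetric log-concave kernels that includes the normal, Epanechnikov and biweight kernels, the worst-case excess misclassification probability over the best linear classifier is $\exp\{-\Theta(\sqrt{\log n})\}$ when the bandwidth and the decision threshold are both chosen optimally. This decays more slowly than every power of $n$. The lower bound holds simultaneously for all bandwidths and thresholds, so no data-based selector escapes it. In contrast, the multivariate Laplace kernel achieves a polynomial rate with a bandwidth fixed in advance. It does so in every dimension with a slightly randomized threshold, and for $d\le3$ with the usual threshold.

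*Key words and phrases:* Agnostic learning, average misclassification probability, bandwidth selection, choice of kernel, Laplace distribution, linear classifier, scale space.

## 1. Introduction

Consider two populations on $R^d$ with densities $f_1,f_2$ and known prior probabilities $\pi_1,\pi_2$. We identify a classifier with the set $A$ of points that it assigns to the first population. Its misclassification probability is

$$L(A)=\pi_1\int_{A^c}f_1+\pi_2\int_Af_2 .$$

Given independent training samples $X_{j1},\ldots,X_{jn}$ from $f_j$ $(j=1,2)$, a probability density $K$ and a bandwidth $h>0$, put $K_h(x)=h^{-d}K(x/h)$ and $\hat f_{jh}(x)=n^{-1}\sum_iK_h(x-X_{ji})$. The kernel classifier with threshold $t\in[-1,1]$ is

$$\hat A_{h,t}=\{x:\ (1-t)\pi_1\hat f_{1h}(x)\ge(1+t)\pi_2\hat f_{2h}(x)\},$$

and its average misclassification probability is $\Delta_n(h,t)=E\,L(\hat A_{h,t})$. The usual rule has $t=0$. Varying $t$ amounts to running that rule with other priors.

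Ghosh and Chaudhuri (2004) showed that good bandwidths for classification can be very different from good bandwidths for density estimation. For equal priors, spherically symmetric unimodal location models and kernels of the same shape, they proved that every fixed bandwidth attains the Bayes risk in the limit. They also showed that, with equal priors, very large bandwidths reproduce a linear classifier, and they proposed a selector aimed directly at the misclassification probability. These findings suggest that a well-tuned kernel classifier is a safe replacement for a linear one, matching it when a hyperplane is adequate and improving on it otherwise.

The available theory does not say how much data such a guarantee needs. Kernel rules are universally consistent (Devroye and Krzyżak (1989); Devroye, Györfi and Lugosi (1996)), but no classifier approaches the Bayes risk at a distribution-free rate (Devroye (1982)). The rates for plug-in rules in Hall and Kang (2005) and Audibert and Tsybakov (2007) require smoothness. In the expansions of Hall and Kang, as in density estimation (Epanechnikov (1969)), the choice among symmetric nonnegative kernels affects only constants.

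Comparison with the best *linear* classifier needs no smoothness. This is the agnostic viewpoint of Kearns, Schapire and Sellie (1994). Minimizing the training error over half-spaces comes within $O(n^{-1/2})$ of the best half-space for all populations. Guarantees of a similar type for $L_1$ polynomial regression, under conditions on the marginal distribution, are given by Kalai, Klivans, Mansour and Servedio (2008) and, against randomly perturbed competitors, by Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos (2024). These methods minimize an empirical loss. A kernel classifier does not minimize its training error, and we know of no earlier determination of its worst-case rate in this comparison.

A simple example shows what can go wrong. Take $d=1$, equal priors and the normal kernel. Let the first population have mass $1-\delta$ at $r$ and mass $\delta$ at $-1$, where $0<r<\delta/e$, and let the second be its mirror image. For $h\ge1$, the difference of the two smoothed densities at $r$ is a positive multiple of

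$$(1-\delta)(1-e^{-2r^2/h^2})-2\delta e^{-(1+r^2)/(2h^2)}\sinh(r/h^2)\le\frac{2r}{h^2}\Big(r-\frac\delta e\Big)<0 .$$

So for each $h\ge1$ the large-sample error is at least $1-\delta$, while the classifier $\{x\ge0\}$ has error $\delta$. The two heavy masses nearly cancel after smoothing, and the light masses decide the vote.

In this example a smaller bandwidth repairs the damage. Can tuning always repair it, with a sample of polynomial size? Section 2 shows that for the familiar kernels it cannot, and finds the worst-case rate up to constants in the exponent. Section 3 shows that a change of kernel gives a polynomial rate without any tuning. Proofs are in the Appendix.

## 2. Behavior of $\Delta_n(h,t)$ under Optimal Smoothing

Fix $d\ge1$ and $M\ge2$, and let $Q=[0,1]^d$. Let $\mathcal P$ be the set of problems $(\pi_1,\pi_2,f_1,f_2)$ in which both densities vanish outside $Q$ and are at most $M$.

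The competitors form a family $\mathcal A$ of Borel sets that contains all half-spaces and satisfies, for some $S<\infty$,

$$\mathrm{vol}\{x\in Q:\ \mathrm{dist}(x,\partial A)\le r\}\le Sr\qquad\text{for all }A\in\mathcal A,\ r>0. \tag{2.1}$$

One may take the half-spaces alone, or include all convex sets and their complements. Write $L_{\mathcal A}=\inf_{A\in\mathcal A}L(A)$. The worst-case regret of the optimally smoothed classifier is

$$R_n(K)=\sup_{\mathcal P}\Big\{\inf_{h>0,\ |t|\le1}\Delta_n(h,t)-L_{\mathcal A}\Big\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $d,M,S$ and $K$, and may change from line to line. In this section the kernel satisfies the following condition.

**Condition (K).** *$K(x)=\kappa(\|x\|)$ is a log-concave density. The function $\kappa$ is Lipschitz, with $|\kappa'(\rho)|\le Ce^{-c\rho}$ almost everywhere. For some $c_0>0$ and $\beta\ge1$, we have $\kappa(0)-\kappa(\rho)\sim c_0\rho^\beta$ as $\rho\to0$. If $d=1$, then $\beta>1$.*

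The normal, Epanechnikov, biweight, triweight and tricube kernels satisfy (K) in every dimension. For $d\ge2$, so do the triangular kernel and the kernel proportional to $e^{-\|x\|}$. Our main result is the following.

**Theorem 2.1.** *Suppose that $K$ satisfies (K). For every sufficiently large $n$, there are a problem in $\mathcal P$ with infinitely differentiable densities and a half-space $A_0$ such that, with probability at least $1-n^{-1/2}$,*

$$L(\hat A_{h,t})\ge L(A_0)+e^{-C\sqrt{\log n}}\qquad\text{simultaneously for all }h>0\text{ and }t\in[-1,1].$$

Because the bound is simultaneous, it applies to every method of choosing a common bandwidth. This includes cross-validation, the bootstrap and the criterion of Ghosh and Chaudhuri (2004). It even applies to an oracle who knows the populations and chooses $h$ and $t$ after seeing the training sample. The next theorem shows that the form of the bound is exact.

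**Theorem 2.2.** *Suppose that $K$ satisfies (K). For all sufficiently large $n$ and every problem in $\mathcal P$, we have $\inf_{h,t}\Delta_n(h,t)\le L_{\mathcal A}+e^{-c\sqrt{\log n}}$. Consequently, for all sufficiently large $n$,*

$$e^{-C\sqrt{\log n}}\le R_n(K)\le e^{-c\sqrt{\log n}} .$$

Thus the sample size beyond which optimal smoothing is guaranteed to come within $\delta$ of the best linear classifier is $\exp\{\Theta(\log^2(1/\delta))\}$. This is superpolynomial in $1/\delta$ even on the real line.

The source of the exponent can be described informally. A periodic version of the example in Section 1 misleads the classifier over a range of bandwidths of ratio $1/\varepsilon$, and keeping the densities bounded costs a power of $\varepsilon$. At smaller bandwidths the same pattern is resolved, and it then helps the kernel classifier against the linear one. Each pattern must therefore outweigh all the coarser ones together, so that the masses of $m$ patterns grow geometrically. Covering the relevant bandwidths requires $m\log(1/\varepsilon)$ to be of order $\log n$. The resulting regret $\varepsilon^Ce^{-Cm}$ is largest when $m$ and $\log(1/\varepsilon)$ are both of order $\sqrt{\log n}$. The proof of Theorem 2.2 shows that this geometric growth cannot be avoided.

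The upper bound depends on adapting the smoothing to the problem. For the usual rule with a prescribed bandwidth sequence, the worst-case regret does not tend to zero at all.

**Theorem 2.3.** *Suppose that $K$ satisfies (K), $h_n\to0$ and $nh_n^d\to\infty$. For every sufficiently large $n$, there is a problem in $\mathcal P$ with equal priors for which $\Delta_n(h_n,0)\ge1/2+c$.*

## 3. A Kernel That Needs No Data-Based Choice of Bandwidth

The cancellation behind Theorems 2.1 and 2.3 occurs because the one-dimensional marginal of the kernel is flat at the origin. This suggests using a kernel whose marginals have a cusp there. Let $\phi_s$ be the $N(0,sI_d)$ density, and define

$$K^L(x)=\int_0^\infty e^{-s}\phi_s(x)\,ds .$$

This is the symmetric multivariate Laplace density (Kotz, Kozubowski and Podgórski (2001)), with characteristic function $(1+\|\omega\|^2/2)^{-1}$. It equals $2^{-1/2}e^{-\sqrt2|x|}$ for $d=1$ and $e^{-\sqrt2\|x\|}/(2\pi\|x\|)$ for $d=3$.

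The resulting estimate averages the normal scale space with exponential weights on the squared bandwidth. A different way of combining scales for classification was proposed by Ghosh, Chaudhuri and Sengupta (2006). For $d\ge2$ the kernel $K^L$ is unbounded, like the interpolating kernels of Devroye, Györfi and Krzyżak (1998) and Belkin, Rakhlin and Tsybakov (2019). Its value at the origin does not affect $\Delta_n$.

**Theorem 3.1.** *Let $K=K^L$. The following statements hold for all sufficiently large $n$ and every problem in $\mathcal P$.*

(a) *Let $d\ge1$ and $h=n^{-1/(2d+4)}$. If $T$ is uniform on $[-h,h]$ and independent of the data, then*

$$E\,\Delta_n(h,T)\le L_{\mathcal A}+Cn^{-1/(2d+4)}.$$

*In particular, $R_n(K^L)\le Cn^{-1/(2d+4)}$.*

(b) *Let $d\le3$ and $h=n^{-1/(4d+2)}$. Then*

$$\Delta_n(h,0)\le L_{\mathcal A}+Cn^{-1/(4d+2)}.$$

In this worst-case comparison, the Laplace kernel without tuning is therefore superior in rate to every kernel satisfying (K) with perfect tuning. For $d=1$, the kernel $K^L$ meets every requirement of (K) except that it has $\beta=1$. So the restriction $\beta>1$ cannot be removed.

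### 3.1. Scope of the results

All the theorems concern two classes and a single scalar bandwidth. The lower bounds do not cover class-specific or locally varying bandwidths, or flat-topped kernels such as the uniform kernel.

As is usual for worst-case bounds, the unfavorable populations depend on $n$. Those in Theorem 2.1 have unequal priors, and the constant in the exponent is large. That theorem thus concerns the possibility of a uniform guarantee, and does not predict performance on typical data. We do not claim that the exponents in Theorem 3.1 are optimal.

## Appendix: Proofs

Put $\gamma=\pi_1f_1-\pi_2f_2$ and $g=\pi_1f_1+\pi_2f_2$. Then $|\gamma|\le g\le M$ and

$$L(A)=\pi_1-\int_A\gamma .$$

For a given $h$, write

$$N=nh^d,\quad v=K_h*\gamma,\quad u=K_h*g,\quad \hat v=\pi_1\hat f_{1h}-\pi_2\hat f_{2h},\quad \hat u=\pi_1\hat f_{1h}+\pi_2\hat f_{2h}.$$

Thus $\hat A_{h,t}=\{\hat v\ge t\hat u\}$. Where $\hat u>0$, put $\hat\eta=\hat v/\hat u$.

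Under (K), the function $\kappa$ is nonincreasing and

$$K(x)=\int_0^\infty1\{\|x\|\le R\}\,|\kappa'(R)|\,dR\le Ce^{-c\|x\|}. \tag{A.1}$$

Let $\bar K$ be the marginal density of the first coordinate under $K$, and put $\bar K_s(y)=s^{-1}\bar K(y/s)$.

**Proposition 2.1.** *Under (K), $\bar K$ is even and nonincreasing on $[0,\infty)$, and it is Lipschitz with $|\bar K'(y)|\le Ce^{-c|y|}$. Moreover, $\bar K(0)-\bar K(y)\le C|y|^\alpha$ for some $\alpha\in(1,2]$.*

**Proof of Proposition 2.1.** The first assertions follow by integrating out the other coordinates. For $d=1$, take $\alpha=\min(\beta,2)$. For $d\ge2$, (A.1) shows that $\bar K(y)$ is a constant multiple of $\int(R^2-y^2)_+^{(d-1)/2}|\kappa'(R)|\,dR$. We have

$$R^{d-1}-(R^2-y^2)_+^{(d-1)/2}\le CR^{d-1}\min(1,y^2/R^2)\le CR^{d-5/2}|y|^{3/2}.$$

Since $\int R^{d-5/2}|\kappa'(R)|\,dR<\infty$, we may take $\alpha=3/2$. $\square$

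Fix $p=\lceil12/(\alpha-1)\rceil\ge12$. For small $\varepsilon>0$, put $a=\varepsilon^p$. Let $\psi$ be the odd function of period 2 given by

$$\psi(y)=\varepsilon a-\tfrac12\,1\{y<a\},\qquad 0<y<1 .$$

We call the two terms its *light* and *heavy* parts. The function $F_s=\bar K_s*\psi$ is also odd and of period 2.

**Lemma 2.1.** *Under (K), the following hold for all sufficiently small $\varepsilon$ and $0\le y\le a$.*

(a) *If $s\ge\varepsilon^4$, then $F_s(y)\ge-Ca^2$.*

(b) *If $\varepsilon^4\le s\le\varepsilon^3$, then $F_s(y)\ge\bar K(0)\,ay/\varepsilon^2-Ca^2$.*

**Proof of Lemma 2.1.** Let $s\ge\varepsilon^4$. The heavy part contributes

$$-\frac12\sum_{l\in\mathbb Z}\int_0^a\{\bar K_s(y-2l-z)-\bar K_s(y-2l+z)\}\,dz .$$

By Proposition 2.1, the term $l=0$ has modulus at most

$$C(a/s)^{1+\alpha}\le Ca^2a^{\alpha-1}\varepsilon^{-12}\le Ca^2.$$

The moduli of the other terms sum to at most $Ca^2s^{-2}\sum_{l\ge1}e^{-cl/s}$. This is at most $Ca^2$, because $e^x-1\ge x^2/2$.

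The light part contributes $\varepsilon a(\bar K_s*\sigma)(y)$, where $\sigma(y)=\mathrm{sign}\sin(\pi y)$. The function $\bar K_s*\sigma$ vanishes at 0, and its derivative is $2\sum_l(-1)^l\bar K_s(y-l)$. The sums over $l\ge1$ and over $l\le-1$ are alternating, with nonincreasing terms. Hence on $[0,a]$ the derivative is at least

$$(2/s)\{\bar K(a/s)-2\bar K(1/(2s))\}.$$

Since $a/s\le\varepsilon^8$, we have $\bar K(a/s)\ge3\bar K(0)/4$ for small $\varepsilon$. Choose $s_0$ with $\bar K(1/(2s_0))\le\bar K(0)/8$. The derivative is then at least $\bar K(0)/s$ if $s\le s_0$, and at least $-4\bar K(0)/s_0$ otherwise. Both assertions follow. $\square$

**Proof of Theorem 2.1.** Throughout the proof, $n$ is sufficiently large.

*Step 1: the populations.* Let $m=\lceil\sqrt{\log n}\,\rceil$, $\varepsilon=16^{-m}$, $a=\varepsilon^p$ and $b=a^2/\varepsilon$. Note that $a=n^{-o(1)}$, while $\varepsilon$ is eventually smaller than any fixed negative power of $\log n$. For $0\le k\le m$, put

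$$w_k=4^ka^8,\qquad r_k=\varepsilon^{k+1}a^8 .$$

Then $w_k/r_k$ is an even integer, $r_k\le\varepsilon w_k$, and $w_m=\varepsilon^{-1/2}a^8$. Let $I_k=[z_k,z_k+w_k)$ be consecutive intervals starting at $z_0=1/2$, and let $Q_k=\{x\in Q:x_1\in I_k\}$.

On $Q$, define $g$ and $\gamma$ as the following functions of $x_1$.

| Range of $x_1$ | $g$ | $\gamma$ |
|---|---|---|
| $[0,\varepsilon)$ | $a^6$ | $-a^6/2$ |
| $[\varepsilon,1/16)$ | $1$ | $-b$ |
| $[1/16,1/8)$ | $1$ | $-\varepsilon$ |
| $[1/8,1/4)$ | $1$ | $1$ |
| $[1/4,3/4)\setminus\bigcup_kI_k$ | $1$ | $b$ |
| $I_k$ | $1$ | $\psi\{(x_1-z_k)/r_k-1\}+\lambda_k(x)$ |
| $[3/4,1-\varepsilon]$ | $1$ | $\varepsilon$ |
| $(1-\varepsilon,1]$ | $a^6$ | $a^6/2$ |

Here $\lambda_k(x)=b(x_1-z_k)/w_k$ is a ramp of height $b$.

Set $\pi_1f_1=(g+\gamma)/(2Z)$ and $\pi_2f_2=(g-\gamma)/(2Z)$, where $Z=\int g\in[1-2\varepsilon,1]$. The factor $1/Z$ cancels in $v/u$ and multiplies all differences of risks by a number in $[1,2]$, so we suppress it. We have $\pi_1\to9/16$, $f_1\le16/9+o(1)$ and $f_2\le12/7+o(1)$. The problem therefore belongs to $\mathcal P$.

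Let $A_0=\{x_1\ge1/8\}$, and write $\hat A=\hat A_{h,t}$. Outside $\bigcup Q_k$, the sign of $\gamma$ agrees with $A_0$. Hence $L(\hat A)-L(A_0)=D_{\rm out}+D_{\rm in}$, where

$$D_{\rm out}=\int_{(\hat A\triangle A_0)\setminus\bigcup Q_k}|\gamma|\ \ge0,\qquad D_{\rm in}=\sum_k\int_{Q_k\setminus\hat A}\gamma .$$

Since $b\le\varepsilon a$, we always have $|D_{\rm in}|\le Caw_m=Ca^9\varepsilon^{-1/2}=o(a^8\varepsilon^6)$. Also $a^9\ge e^{-C\sqrt{\log n}}$. It therefore suffices to find one event of high probability on which every $(h,t)$ satisfies

$$D_{\rm out}\ge ca^8\varepsilon^6\qquad\text{or}\qquad D_{\rm in}\ge ca^9. \tag{A.2}$$

*Step 2: the event.* Put $h_1=(na^5)^{-1/d}$ and $h_2=\varepsilon^4a^8$. Then $1/n\le h_1<h_2$.

Let $P_j$ and $\hat P_j$ be the population and empirical distributions of class $j$. Balls form a Vapnik-Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)), with probability $1-O(1/n)$,

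$$|\hat P_j(B)-P_j(B)|\le C\Big\{\sqrt{P_j(B)\log n/n}+\log n/n\Big\}\quad\text{for all balls }B\text{ and }j=1,2. \tag{A.3}$$

Integrating (A.3) by means of (A.1) bounds $|\hat f_{jh}-E\hat f_{jh}|$ by $C\{(\log n/N)^{1/2}+\log n/N\}$. Since $N\ge a^{-5}$ for $h\ge h_1$, this gives

$$\sup_{h\ge h_1}\sup_x\{|\hat v-v|+|\hat u-u|\}\le a^2. \tag{A.4}$$

Choose $\rho_0$ with $\kappa(\rho_0)\le e^{-2}\kappa(0)$. Let $U_1$ be the set of $x\in Q$ with $x_1\in[\varepsilon/3,2\varepsilon/3]$ that have a class 1 observation within distance $\rho_0h_1$ and no class 2 observation within distance $\rho_0h_1\log n$. Define $U_2$ in the same way, with $1-x_1$ in place of $x_1$ and the classes interchanged.

In the two end slabs both densities are of exact order $a^6$, and $na^6h_1^d=a$. The two samples are independent, so each eligible $x$ belongs to $U_j$ with probability at least $ca\{1-Ca(\log n)^d\}$. Thus $E\,\mathrm{vol}(U_j)\ge c\varepsilon a$.

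Changing one observation changes $\mathrm{vol}(U_j)$ by at most $C(h_1\log n)^d$. The Efron-Stein inequality therefore bounds its variance by $Cn(h_1\log n)^{2d}=n^{-1+o(1)}$. By Chebyshev's inequality, with probability at least $1-n^{-1+o(1)}$,

$$\mathrm{vol}(U_j)\ge c\varepsilon a,\qquad j=1,2. \tag{A.5}$$

From now on assume (A.3) and (A.5). Steps 3 to 5 are deterministic.

*Step 3: bandwidths $h\le h_1$.* Put $\rho=\rho_0h_1/h\ge\rho_0$. Log-concavity gives

$$\kappa(\rho\log n)\le\kappa(\rho)\{\kappa(\rho)/\kappa(0)\}^{\log n-1}\le e^2n^{-2}\kappa(\rho).$$

On $U_1$ we therefore have $N\hat f_{1h}\ge\kappa(\rho)$ and $N\hat f_{2h}\le e^2\kappa(\rho)/n$. The same holds on $U_2$ with the classes interchanged.

If $t\le0$ or $\kappa(\rho)=0$, it follows that $U_1\subset\hat A$. Otherwise $U_2\cap\hat A=\emptyset$. In both cases $D_{\rm out}\ge c\varepsilon a^7$, and (A.2) holds.

*Step 4: bandwidths $h\ge h_2$.* Let

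$$V=[1/8-\varepsilon h_2,\,1/8)\times[1/4,3/4]^{d-1},\qquad x^*=(1-x_1,x_2,\ldots,x_d).$$

We claim that

$$\hat\eta(x)>\hat\eta(x^*)\qquad\text{for all }x\in V\text{ and }h\ge h_2. \tag{A.6}$$

Given (A.6), whatever the value of $t$, at least one of $x$ and $x^*$ lies in $\hat A\triangle A_0$. Since $|\gamma|=\varepsilon$ at both points, $D_{\rm out}\ge c\varepsilon^2h_2=ca^8\varepsilon^6$, and (A.2) holds.

To prove the claim, let $W=\{z\in Q:1/8\le z_1<1/4\}$. We first treat very large $h$. By (K),

$$K\{(x-z)/h\}=\kappa(0)-c_0h^{-\beta}\{\|x-z\|^\beta+o(1)\}$$

as $h\to\infty$, uniformly in $x,z\in Q$. With $\zeta_x(z)=\|x^*-z\|^\beta-\|x-z\|^\beta$, this gives

$$\log\frac{\hat f_{1h}(x)\hat f_{2h}(x^*)}{\hat f_{2h}(x)\hat f_{1h}(x^*)}=\frac{c_0h^{-\beta}}{\kappa(0)}\Big\{\int\zeta_x\,d(\hat P_1-\hat P_2)+o(1)\Big\}.$$

The remainder tends to zero as $h\to\infty$, uniformly in $x$, $n$ and the data.

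Writing powers of distances as integrals of indicators of balls, (A.3) lets us replace $\hat P_j$ by $P_j$ with an error that vanishes uniformly as $n\to\infty$. In $L_1(Q)$, the densities $f_1$ and $f_2$ converge to $\frac89(1+1_W)$ and $\frac87(1-1_W)$. Also $\int_Q\zeta_x=0$ by reflection, and $\int_W\zeta_x\ge c$. So the integral in braces is at least $c$ for large $n$. Hence (A.6) holds for all $h\ge h_3$, for some constant $h_3$.

For $h_2\le h\le h_3$, consider $q_h=(K_h*1_W)/(K_h*1_Q)$. Take $x\in\{1/8\}\times[1/4,3/4]^{d-1}$. The denominators at $x$ and $x^*$ are equal, and are at least $c$ for $h\le h_3$. For $z\in W$ we have $K_h(x-z)\ge K_h(x^*-z)$, with strict inequality for $z$ near $x$. Thus $q_h(x)-q_h(x^*)>0$. This difference is continuous in $(x,h)$ and tends to $1/2$ uniformly as $h\to0$. It is therefore at least $c$ for all $0<h\le h_3$.

Three replacements lead from $q_h$ to $\hat\eta$. Each changes the numerators and denominators by $O(\varepsilon)$.

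1. Move $x$ to a point of $V$. The shift is at most $\varepsilon h$, and $\nabla K$ is integrable.
2. Replace $(1_W,1_Q)$ by $(\gamma,g)$. The differences are $O(\varepsilon)$ outside a set of volume $O(\varepsilon)$. That set is at distance at least $1/16$ from $x$ and $x^*$, and $K_h(z)\le C\|z\|^{-d}$ for all $h$.
3. Replace $(v,u)$ by $(\hat v,\hat u)$, using (A.4).

This proves (A.6).

*Step 5: bandwidths $h_1\le h\le h_2$.* By (A.4) and the exponential decay of $K$,

$$\hat\eta=b+O(a^2)\ \text{ on }[0.3,0.4]\times[1/4,3/4]^{d-1},\qquad \hat\eta=-b+O(a^2)\ \text{ on }[0.02,0.04]\times[1/4,3/4]^{d-1}.$$

Recall that $a^2=\varepsilon b$. If $|t|>2b$, one of these boxes lies in $\hat A\triangle A_0$. Then $D_{\rm out}\ge cb$, and (A.2) holds. So assume that $|t|\le2b$.

Since $\varepsilon^m\le1/n$, the intervals $[\varepsilon^4r_k,\varepsilon^3r_k]$, $0\le k\le m$, cover $[h_1,h_2]$. Fix $k$ with $h\in[\varepsilon^4r_k,\varepsilon^3r_k]$.

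The light parts and the ramps together contribute at least $-C\varepsilon aw_m$ to $D_{\rm in}$. The heavy part in $Q_j$ is carried by the pairs

$$x^\pm=(z_j+(2l+1)r_j\pm r_jy,\ x_2,\ldots,x_d),\qquad 0<y<a,\quad 0\le l<w_j/(2r_j).$$

It equals $-1/2$ at $x^+$ and $1/2$ at $x^-$. Its contribution to $D_{\rm in}$ is the integral, with respect to $x^-$, of

$$\tfrac12\big(1\{x^-\notin\hat A\}-1\{x^+\notin\hat A\}\big). \tag{A.7}$$

The points $x^-$ in $Q_j$ have total volume $aw_j/2$. Since $r_j\le\varepsilon w_j$, those whose first coordinate lies in a given interval of length $O(\varepsilon w_j)$ have volume $O(\varepsilon aw_j)$.

Call a pair *interior* if both points are at distance at least $\varepsilon w_j$ from $\partial Q_j$. The other pairs have volume $O(\varepsilon aw_j)$. We have $\varepsilon w_j/h\ge\varepsilon^{-3}$. At an interior pair, therefore, extending the formulas for $\gamma$ and $g$ from $Q_j$ to all of $R^d$ changes $v$ and $u$ by at most $Ce^{-c/\varepsilon^3}=o(a^2)$. Convolution with $K_h$ preserves affine functions. Together with (A.4), this gives

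$$\hat\eta(x^\pm)=\pm F_{h/r_j}(y)+\lambda_j(x^\pm)+O(a^2) \tag{A.8}$$

at every interior pair. We now bound the contributions of the slabs.

*Slabs with $j<k$.* Since (A.7) is at least $-1/2$, these contribute at least $-\sum_{j<k}aw_j/4\ge-aw_k/12$.

*Negative contributions from slabs with $j\ge k$.* Here $h/r_j\ge\varepsilon^4$. If (A.7) is negative at an interior pair, then $\hat\eta(x^-)\ge t>\hat\eta(x^+)$. By (A.8), Lemma 2.1(a) and $\lambda_j(x^+)\ge\lambda_j(x^-)$, this forces $|\lambda_j(x^-)-t|\le Ca^2$. So $x_1^-$ lies in an interval of length $Ca^2w_j/b=C\varepsilon w_j$. Including the non-interior pairs, the negative contributions from all $j\ge k$ total at least $-C\varepsilon aw_m$.

*Positive contribution from the slab $j=k$.* For $y\ge a/2$, Lemma 2.1(b) gives $F_{h/r_k}(y)\ge cb/\varepsilon$. By (A.8), every such interior pair has $\hat\eta(x^+)>2b$ and $\hat\eta(x^-)<-2b$, so (A.7) equals $1/2$. These pairs contribute at least $aw_k/8-C\varepsilon aw_k$.

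Adding the bounds,

$$D_{\rm in}\ge aw_k/24-C\varepsilon aw_m\ge a^9(1/24-C\varepsilon^{1/2}).$$

This completes the proof of (A.2).

*Step 6: smooth densities.* Keep the priors, and replace each $f_j$ by an infinitely differentiable density that vanishes outside $Q$, is at most 2, and is within $n^{-2}$ of $f_j$ in $L_1$. The law of the training data changes by $O(1/n)$ in total variation, and every $L(A)$ changes by at most $n^{-2}$. The conclusion persists after enlarging $C$, and the total exceptional probability is at most $n^{-1+o(1)}\le n^{-1/2}$. $\square$

The upper bounds use an average over thresholds. For $0<\tau\le1$, let $T$ be uniform on $[-\tau,\tau]$ and independent of the data. Put

$$s(x)=P\{v(x)\ge Tu(x)\},\qquad e_n=\sup_x\sum_j\pi_jE|\hat f_{jh}(x)-E\hat f_{jh}(x)|.$$

**Lemma 2.2.** (a) *Let $u\ge0$, $|v-v'|\le e$ and $|u-u'|\le e$. The probability that exactly one of $v\ge Tu$ and $v'\ge Tu'$ holds is at most $\min\{1,2e/(\tau u)\}$, read as 1 if $u=0$.*

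(b) *For any kernel,*

$$E\,\Delta_n(h,T)\le\pi_1-\int s\gamma+\int g\min\{1,2e_n/(\tau u)\}.$$

**Proof of Lemma 2.2.** Disagreement implies $|v-Tu|\le2e$, which confines $T$ to an interval of length $4e/u$. This proves (a). For (b), apply (a) at each $x$ with $(v',u')=(\hat v,\hat u)$. Then use $|\gamma|\le g$ and Jensen's inequality. $\square$

The next lemma is a localized form of the covering lemma of Devroye and Krzyżak (1989). We use the convention $0/0=0$.

**Lemma 2.3.** *Assume (K) and $h\le1$. Let $\varphi\ge0$ be integrable and vanish outside $Q$. Then $\int\varphi/(K_h*\varphi)\le C$. Moreover, for every Borel set $G$ and every $z$,*

$$\int_G\frac{\varphi(x)K_h(x-z)}{(K_h*\varphi)(x)}\,dx\le Ce^{-c\,\mathrm{dist}(z,G)/h}.$$

**Proof of Lemma 2.3.** Choose $\theta>0$ with $\kappa(\theta\sqrt d)>0$, and partition $R^d$ into cubes $B$ of side $\theta h$. On $B$ we have $K_h*\varphi\ge ch^{-d}\int_B\varphi$, so that $\int_B\varphi/(K_h*\varphi)\le Ch^d$. Only $O(h^{-d})$ cubes meet $Q$, which gives the first bound. The second integral is at most $C\sum_B\sup_{x\in B}K\{(x-z)/h\}$, with the sum over the cubes meeting $G$. Now apply (A.1). $\square$

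**Proof of Theorem 2.2.** The lower bound for $R_n(K)$ follows from Theorem 2.1 by taking expectations, since the exceptional event costs at most $n^{-1/2}$.

For the upper bound, let $m$ be the largest integer with $2^{3dm^2+4m}\le n$. Then $m\ge c\sqrt{\log n}$. Put $\varepsilon=2^{-m}$. For $0\le k\le m$, partition $Q$ into *level $k$ cells*, which are cubes of side $\ell_k=\varepsilon^{3k+1}$. These partitions are nested.

Let $G_k$ be the union of the level $k$ cells over which $\gamma$ has a nonnegative integral, and put $\Gamma_k=L(G_k)$. This is the smallest error among unions of level $k$ cells, so $\Gamma_k$ is nonincreasing in $k$. By (2.1),

$$\Gamma_0\le L_{\mathcal A}+MS\sqrt d\,\varepsilon .$$

Fix $k<m$, and take $h=\varepsilon\ell_k$ and $\tau=\varepsilon$. We claim that, for a constant $C_1>1$,

$$E\,\Delta_n(h,T)\le\Gamma_{k+1}+C_1(\Gamma_k-\Gamma_{k+1})+C\varepsilon. \tag{A.9}$$

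Since $N\ge\varepsilon^{-4}$, we have $e_n\le CN^{-1/2}\le C\varepsilon^2$. Lemmas 2.2(b) and 2.3 then give

$$E\,\Delta_n(h,T)\le\pi_1-\int s\gamma+C\varepsilon .$$

Let $\gamma'$ and $g'$ be the averages of $\gamma$ and $g$ over the level $k+1$ cells, and define $v',u',s'$ from them as before. Suppose that $x,y$ lie in one such cell and $z,z'$ lie in one such cell. By (K),

$$|K_h(x-z)-K_h(y-z')|\le C(\ell_{k+1}/h)\,h^{-d}e^{-c\|x-z\|/h}.$$

Hence $|v(x)-v'(y)|$ and $|u(x)-u'(y)|$ are at most $C\ell_{k+1}/h=C\varepsilon^2$. By Lemma 2.2(a), $|s(x)-s'(y)|\le C\varepsilon/u(x)$. Average over $y$ in the cell of $x$, integrate against $\gamma(x)$, and use Lemma 2.3. This yields

$$\Big|\int s\gamma-\int s'\gamma'\Big|\le C\varepsilon .$$

It remains to bound $\int s'\gamma'$ from below. Fix $|t|\le\varepsilon$, and put

$$\xi=\gamma'-tg',\qquad A'=\{K_h*\xi\ge0\},\qquad G=G_k,\qquad G'=Q\setminus G_k.$$

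For any set $A$, define

$$\mathcal E(A)=\int\xi^+-\int_A\xi=\int_{A^c}\xi^++\int_A\xi^-.$$

On $A'$ we have $K_h*\xi^+\ge K_h*\xi^-$, and the reverse inequality holds on its complement. Therefore

$$\mathcal E(A')\le\mathcal E(G)+\int_G\xi^+\frac{K_h*\xi^-}{K_h*\xi^+}+\int_{G'}\xi^-\frac{K_h*\xi^+}{K_h*\xi^-}.$$

By Fubini's theorem and Lemma 2.3, the first integral is at most

$$C\int_G\xi^-+C\int_{G'}e^{-c\,\mathrm{dist}(z,G)/h}\,dz\le C\int_G\xi^-+Ch/\ell_k .$$

Here we used $|\xi|\le2M$, and the fact that for $z\in G'$ the distance to $G$ is at least the distance to the boundary of its own level $k$ cell. In the same way, the second integral is at most $C\int_{G'}\xi^++Ch/\ell_k$. Thus

$$\mathcal E(A')\le C_1\mathcal E(G)+C\varepsilon.$$

Now $\int\xi^+$ is within $\varepsilon$ of $\pi_1-\Gamma_{k+1}$, and $\int_G\xi$ is within $\varepsilon$ of $\pi_1-\Gamma_k$. It follows that

$$\pi_1-\int_{A'}\gamma'\le\Gamma_{k+1}+C_1(\Gamma_k-\Gamma_{k+1})+C\varepsilon .$$

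Averaging over $t$ proves (A.9).

Let $D=\inf_{h,t}\Delta_n(h,t)-C\varepsilon$, with $C$ as in (A.9). Rearranging (A.9) gives

$$D-\Gamma_k\le(1-1/C_1)(D-\Gamma_{k+1}),\qquad 0\le k<m .$$

Since $D-\Gamma_m\le1$, iteration yields $D-\Gamma_0\le(1-1/C_1)^m$. Hence

$$\inf_{h,t}\Delta_n(h,t)\le L_{\mathcal A}+C2^{-m}+(1-1/C_1)^m,$$

which proves the theorem. $\square$

**Proof of Theorem 2.3.** Fix $\varepsilon<1/10$ so small that Lemma 2.1(b) gives $F_{\varepsilon^3}(y)\ge a^2$ for $\varepsilon a\le y\le a$. Put $r=h_n/\varepsilon^3$, and let $Q'=\{x\in Q:x_1<2r\lfloor1/(2r)\rfloor\}$.

Take $g=1_Q$. Let $\gamma(x)=\psi(x_1/r-1)$ on $Q'$, and $\gamma=0$ elsewhere. Then $\int\gamma=0$, so the priors are equal. Both densities are at most $3/2$.

At points of $Q'$ at distance at least $\sqrt{h_n}$ from $\partial Q'$, we have $v(x)=F_{\varepsilon^3}(x_1/r-1)+o(1)$ and $\mathrm{Var}\,\hat v(x)=O(1/N)$, uniformly. Form the pairs $x^\pm$ as in Step 5 of the proof of Theorem 2.1. They have volume $a/2+o(1)$. Apart from pairs of volume $o(1)$, the quantity (A.7) equals $1/2$ with probability tending uniformly to one whenever $y\ge\varepsilon a$. The light part contributes at least $-\varepsilon a$. Therefore

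$$\Delta_n(h_n,0)-\frac12=E\int_{\hat A^c}\gamma\ge\frac a4(1-2\varepsilon)-\varepsilon a-o(1)\ge\frac a{10}-o(1).\qquad\square$$

The next lemma is classical. It is an integrated form of Kato's (1972) inequality; see also Brezis and Strauss (1973). We include a short proof.

**Lemma 3.1.** *Let $K=K^L$, let $\xi$ be integrable, and put $w=K_h*\xi$. For every bounded nondecreasing function $\chi$,*

$$\int\chi(w)\,\xi\ge\int\chi(w)\,w .$$

*In particular, $\int_{\{w\ge0\}}\xi\ge\int w^+$.*

**Proof of Lemma 3.1.** By scaling, take $h=1$. The function $\Phi(y)=\int_0^y\chi$ is convex and Lipschitz, and $\chi(y)$ is a subgradient of $\Phi$ at $y$. For $r>0$, convexity and Jensen's inequality give

$$\int\chi(w)(\phi_r*w-w)\le\int\{\Phi(\phi_r*w)-\Phi(w)\}\le\int\{\phi_r*\Phi(w)-\Phi(w)\}=0 .$$

By the definition of $K^L$,

$$w=\int_0^re^{-s}\phi_s*\xi\,ds+e^{-r}\phi_r*w.$$

Multiplying by $\chi(w)$ and integrating, we obtain

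$$(1-e^{-r})\int\chi(w)\,w\le\int_0^re^{-s}\int\chi(w)(\phi_s*\xi)\,dx\,ds .$$

Divide by $1-e^{-r}$ and let $r\to0$, using $\phi_s*\xi\to\xi$ in $L_1$. The last assertion is the case $\chi=1_{[0,\infty)}$. $\square$

**Proof of Theorem 3.1.** Let $Z$ have density $K^L$. For $A\in\mathcal A$, (2.1) gives

$$\int v^+\ge\int_Av=\int\gamma(x)P(x+hZ\in A)\,dx\ge\int_A\gamma-MSh\,E\|Z\|.$$

Hence

$$\pi_1-\int v^+\le L_{\mathcal A}+Ch. \tag{A.10}$$

The same boundary estimate for the cube gives $\int_{Q^c}u\le Ch$.

(a) Take $\tau=h$. For $|t|\le h$, apply Lemma 3.1 to $\xi=\gamma-tg$. This gives

$$\int_{\{v\ge tu\}}\gamma\ge\int(v-tu)^+-h\ge\int v^+-2h .$$

By (A.10), it follows that $\pi_1-\int s\gamma\le L_{\mathcal A}+Ch$.

Next, for $\delta>0$, apply Lemma 3.1 with $\xi=g$ and $\chi(y)=-\delta/\max(y,\delta)$. We obtain

$$\int g\min(1,\delta/u)\le\int\min(u,\delta)\le\delta+Ch .$$

Lemma 2.2(b) now yields

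$$E\,\Delta_n(h,T)\le L_{\mathcal A}+Ch+2e_n/h.$$

To bound $e_n$, let $q=(d+4)/(d+2)\in(1,2)$. Since $\|\phi_s\|_q=Cs^{-d/(d+4)}$, Minkowski's inequality gives $\|K^L\|_q<\infty$. For independent centered variables, $E|\sum Y_i|^q\le2\sum E|Y_i|^q$ (von Bahr and Esseen (1965)). Thus $E|\hat f_{jh}(x)-E\hat f_{jh}(x)|^q\le CN^{1-q}$, and

$$e_n\le CN^{-2/(d+4)}=Ch^2 .$$

This proves (a).

(b) Here $n=h^{-4d-2}$. We approximate $\hat v$ by a function to which Lemma 3.1 applies, and let the sampling noise play the role of the random threshold.

Let $\hat\mu=\pi_1\hat P_1-\pi_2\hat P_2$, and let $J_r$ be the uniform density on $[0,r]^d$. Define

$$\tilde\gamma=\gamma+J_{h^4}*(\hat\mu-\gamma),\qquad\tilde v=K_h*\tilde\gamma .$$

The function $\tilde\gamma-\gamma$ vanishes outside $[0,2]^d$. At each point it has mean zero and variance at most $M/(nh^{4d})=Mh^2$. So $E\|\tilde\gamma-\gamma\|_1\le Ch$. Lemma 3.1, applied to $\tilde\gamma$, gives

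$$\int_{\{\tilde v\ge0\}}\gamma\ge\int v^+-2\|\tilde\gamma-\gamma\|_1 .$$

By (A.10), $E\,L(\{\tilde v\ge0\})\le L_{\mathcal A}+Ch$. The classifiers $\{\hat v\ge0\}$ and $\{\tilde v\ge0\}$ can differ only where $|\hat v|\le|\hat v-\tilde v|$. Therefore

$$\Delta_n(h,0)\le L_{\mathcal A}+Ch+\int g\,P(|\hat v-\tilde v|>hN^{-1/2})+\int g\,P(|\hat v|\le hN^{-1/2}). \tag{A.11}$$

For the first integral, note that $\hat v-\tilde v=(K-K*J_r)_h*(\hat\mu-\gamma)$ with $r=h^3$. Since $d\le3$, Plancherel's theorem gives

$$\|K-K*J_r\|_2^2\le C\int_0^\infty\frac{\min(1,r\omega)^2}{(1+\omega)^2}\,d\omega\le Cr .$$

So $E(\hat v-\tilde v)^2\le Ch^3/N$ at each point. By Chebyshev's inequality, the first integral in (A.11) is at most $Ch$.

For the second integral we use the Kolmogorov-Rogozin inequality (see Petrov (1995, Chapter 2)). Write $\mathcal Q(Y;l)=\sup_yP(y\le Y\le y+l)$. For i.i.d. variables $Y_i$ and $l'\ge l>0$, the inequality states that

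$$\mathcal Q\Big(\sum_{i=1}^nY_i;\,l'\Big)\le\frac{C\,l'/l}{\sqrt{n\{1-\mathcal Q(Y_1;l)\}}}$$

with an absolute constant $C$.

Partition $R^d$ into cubes $B$ of side $h$. Fix a class $j$ with $\pi_j>0$, a cube $B$ with $P_j(B)>0$, and $x\in B$. Put $Y_i=K\{(x-X_{ji})/h\}$, and let $2l>0$ be the infimum of $K$ over the ball of radius $\sqrt d$ about the origin. For large $n$,

$$P(Y_1\ge2l)\ge P_j(B),\qquad P(Y_1\ge l)\le Mh^d/l\le1/2.$$

No interval of length $l$ meets both $[2l,\infty)$ and $[0,l)$. Hence $1-\mathcal Q(Y_1;l)\ge P_j(B)/2$.

Given the sample from the other class, the event $|\hat v(x)|\le hN^{-1/2}$ confines $\sum Y_i$ to an interval of length $l'=2hN^{1/2}/\pi_j$, and $l'\ge l$ for large $n$. Thus

$$P(|\hat v(x)|\le hN^{-1/2})\le\frac{Ch^{1+d/2}}{\pi_j\sqrt{P_j(B)}} .$$

Integrate this against $\pi_jf_j$, and sum over the $O(h^{-d})$ cubes meeting $Q$. By the Cauchy-Schwarz inequality, the result is at most $Ch^{1+d/2}\sum_B\sqrt{P_j(B)}\le Ch$. Summing over $j$ bounds the second integral in (A.11) by $Ch$, and (b) follows. $\square$
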